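\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\Z{\mathbb Z}
\newcommand\cJ{\mathcal J}
\newcommand\cB{\mathcal B}
\newcommand\cO{\mathcal O}
\newcommand\fF{\mathfrak F}
\newcommand\eps{\varepsilon}
\newcommand\ph{\varphi}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The sharp constant in Seifert's theorem in dimension at least five,
and Hopf bifurcation in interval systems of oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n\ge2$ oscillators whose frequencies may vary with the state inside
given intervals and whose coupling obeys a given linear bound. A non-resonance
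condition on the intervals is shown to be necessary and sufficient for every
such system to have a branch of periodic solutions when a common damping
parameter is varied. If the condition fails, one of the systems has no non-zero
periodic solution of any period at any value of the parameter. For $n\ge3$, the
same condition decides whether every vector field on $S^{2n-1}$ obeying these
bounds has a closed orbit or a zero. In particular, every continuous field within
uniform distance $1/3$ of the Hopf field has a closed orbit, and for $n\ge3$ the
constant $1/3$ cannot be increased, even for smooth fields. Its optimality on
$S^3$ is left open.
\end{abstract}

\section{Introduction}

{\bf Subject and goal.}
Seifert \cite{Se} proved in 1950 that a vector field on $S^3$ which is
sufficiently $C^0$-close to the Hopf field $z\mapsto iz$ has a closed orbit.
Fuller's index \cite{Fu} gives the same conclusion on every sphere
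$S^{2n-1}\subset\C^n$. Some closeness is needed: non-singular fields without
closed orbits were constructed by Wilson \cite{Wi} for $n\ge3$, and by Schweitzer
\cite{Sch} (of class $C^1$) and K.~Kuperberg \cite{Ku} (smooth) for $n=2$. These
results do not say how large a perturbation it takes to destroy all closed orbits.

The same question arises for Hopf bifurcation in uncertain systems. Hooton,
Balanov, Krawcewicz and Rachinskii \cite{HBKR} studied families whose linearization
is known only up to intervals. They obtained a branch of periodic solutions for
every member of the family under non-resonance hypotheses. A typical one, their
condition (R5$''$), forbids one possible critical frequency to be a higher integer
multiple of another. Branches for nonlinearities which satisfy only a sector bound
$|r(\alpha,z)|\le k|z|$ were obtained in \cite{HBR}; see \cite{BKR} for earlier work
on control systems. These papers give sufficient conditions. When the conditions
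fail, the degree used in the proofs is no longer defined, but this does not show
that periodic solutions can disappear. They might survive with longer periods.

Our goal is to answer both questions for systems of the form
\begin{equation}\label{eq:sys}
\dot z=\big(\alpha+i\Omega(\alpha,z)\big)z+r(\alpha,z),\qquad z\in\C^n,\quad
|r(\alpha,z)|\le k|z|,
\end{equation}
where $\Omega$ is diagonal and its $j$-th entry lies in a prescribed interval
$J_j\subset(0,\infty)$. We formulate a non-resonance condition {\bf (N)} on the
intervals, widened by $k$, and prove the following.
\begin{itemize}
\item For $n\ge2$, condition {\bf (N)} gives every system \eqref{eq:sys} a branch of
periodic solutions. If {\bf (N)} fails, some system \eqref{eq:sys} has no non-zero
periodic solution at all (Theorem \ref{thm:hopf}).
\item For $n\ge3$, condition {\bf (N)} is necessary and sufficient for every field
$i\Omega(z)z+r(z)$ tangent to $S^{2n-1}$, with the same bounds, to have a closed
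orbit or a zero (Theorem \ref{thm:sphere}).
\item For $n\ge3$, the optimal constant in Seifert's theorem is $1/3$. Equivalently,
the optimal angle is $\arcsin(1/3)\approx19.47^\circ$ (Theorem \ref{thm:seifert}).
\end{itemize}
Example \ref{ex:linear} gives the corresponding constant for every linear field
$i\Omega z$ with positive frequencies and $n\ge3$. We know of no earlier determination
of the optimal constant in any dimension. The closest analogues known to us are
pinching theorems for Hamiltonian and Reeb flows \cite{EL,Ke}, which use a
variational structure that is absent here.

{\bf Method.}
The existence statements follow the $S^1$-degree scheme of \cite{AED,HBKR,HBR},
with a frequency domain estimate of the kind used in \cite{BKR}. The only change
is that the admitted frequencies depend on the unknown function, through the mean
value of $\Omega$ along it.

The main work is in the converse. Wilson destroys a closed orbit by a plug whose two
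halves rotate in opposite directions. Placed in a small flow box, such a plug is a
large perturbation. We place its two halves near two different coordinate circles,
where both rotations are almost parallel to the given flow. The plug then changes the
direction of the field arbitrarily little, but only orbits of long period can be led
through it. Resonances supply such orbits. When {\bf (N)} fails, each coordinate circle
is joined to a long loop by an annulus made of loops compatible with the bounds. We
slide the closed orbits along these annuli by a diffeomorphism, which creates no new
closed orbits.

Section \ref{sec:prelim} contains definitions and the plug. The results are stated
in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Existence is proved
in Section \ref{sec:exist}, and the aperiodic systems are built in Sections
\ref{sec:sphere} and \ref{sec:hopf}. The Appendix lists the facts about the
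$S^1$-degree that we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{Interval systems of oscillators}
Throughout, $n\ge2$, the norm $|\cdot|$ is Euclidean, $S$ is the unit sphere of $\C^n$,
and smooth means $C^\infty$. The circles $F_j=\{e^{i\ph}e_j\}\subset S$, where
$e_1,\dots,e_n$ is the standard basis, are called the {\it axes}. A vector field is
{\it aperiodic} if it has neither zeros nor closed orbits.

Fix $k>0$ and intervals $J_j=[a_j,b_j]$ with $0<a_j\le b_j$. Put
\[
\cJ=\{{\rm diag}(\omega_1,\dots,\omega_n):\omega_j\in J_j\},\qquad
B_j=(a_j-k,\,b_j+k).
\]
We call the open intervals $B_j$ the {\it bands}.

\begin{definition}
A {\it selector} is a system \eqref{eq:sys} in which
$\Omega:\R\times(\C^n\setminus\{0\})\to\cJ$ and $r:\R\times\C^n\to\C^n$ are continuous
and $|r(\alpha,z)|\le k|z|$. Its right-hand side is extended by zero to $z=0$.
A {\it spherical selector} is a tangent field $v(z)=i\Omega(z)z+r(z)$ on $S$,
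where $\Omega:S\to\cJ$ and $r$ are continuous and $|r|\le k$.
\end{definition}

\subsection{Admissible vectors}
A vector $v\in T_zS$ is {\it admissible} if $|\mu v-i\Omega z|<k$ for some $\mu>0$ and
$\Omega\in\cJ$. Admissible vectors form an open subset of $TS$, which meets each
tangent space in a convex cone. Clearly,
\begin{equation}\label{eq:adm}
(i\omega_1z_1,\dots,i\omega_nz_n)\ \text{ is admissible if }\ \omega_m\in B_m
\text{ whenever } z_m\ne0.
\end{equation}
A loop is admissible if its tangent vectors are. A field on a product of $S$ with
another manifold is admissible if its $S$-component is.

The inequality defining admissibility is convex in $(\mu,\Omega)$. Hence, for a smooth
admissible field, a partition of unity provides smooth functions $\mu$ and $\Omega$.
In particular, a smooth admissible field on $S$ becomes a spherical selector after
multiplication by a smooth positive function.

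\subsection{An admissible plug}
Write the points of $S^3=\{z\in S:z_m=0 \text{ for } m\ge3\}$ as
$(\cos s\,e^{i\theta_1},\sin s\,e^{i\theta_2})$ with $0\le s\le\pi/2$, and denote the
level sets of $s$ by $T_s$. Fix positive numbers $\omega_1\in B_1$, $\omega_2\in B_2$
and put $H=(i\omega_1z_1,i\omega_2z_2)$. For $s_1\in(0,\pi/4)$ and an integer $p\ge0$, let
\[
\Pi=\{z\in S^3:s_1/2\le s\le\pi/2-s_1/2\}\times\{y\in\R^p:|y|\le1/2\}\times\{0\le t\le\tau\}.
\]
The torus $T_{s_1}\times\{0\}\times\{0\}\subset\Pi$ is called the {\it trap}.

\begin{lemma}\label{lem:plug}
There are $\tau>0$ and $s_*\in(0,\pi/4)$ such that, for every $s_1\in(0,s_*]$ and every
$p$, the set $\Pi$ carries a smooth admissible aperiodic field with the following
properties.

(i) It equals $H+\partial_t$ near $\partial\Pi$.

(ii) An orbit entering through the trap never leaves $\Pi$.

(iii) Any other orbit entering at $t=0$ leaves at $t=\tau$, at the same point as the
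orbit of $H+\partial_t$ with the same entry point.
\end{lemma}

\begin{proof}
The field $Y=(iz_1,-i\sqrt2z_2)$ is a positive multiple of $H$ on $F_1$, and $-Y$ is a
positive multiple of $H$ on $F_2$. Choose $s_*$ so that $Y$ is admissible for
$s\le2s_*$ and $-Y$ is admissible for $s\ge\pi/2-2s_*$. Since $|\partial_s|=1$, there is
$\eps>0$ such that $H+b\,\partial_s$ is admissible for $|b|\le\eps$ and $0<s<\pi/2$. Put
$\ell=2/\eps$ and $\tau=2\ell+2$.

Let $\chi_1(s,y,t)\in[0,1]$ be a smooth function which equals $1$ exactly at
$(s_1,0,1/2)$ and is supported in a small neighborhood of this point. Put
$\chi_2(s,y,t)=\chi_1(s,y,t-\ell-1)$ and, following Wilson \cite{Wi}, consider the field
\[
(1-\chi_1-\chi_2)\,\partial_t+(\chi_1-\chi_2)\,Y.
\]
It preserves $s$ and $y$. If $(s,y)\ne(s_1,0)$, an orbit crosses $\Pi$, and its total
displacement along $Y$ is
$\int_0^\tau\big(\frac{\chi_1}{1-\chi_1}-\frac{\chi_2}{1-\chi_2}\big)dt=0$.
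If $(s,y)=(s_1,0)$, an orbit starting at $t=0$ never reaches $t=1/2$. A zero or a closed
orbit would lie in one of the two tori where $\dot t=0$. There the field is $\pm Y$,
which has irrational slope. So the field is aperiodic.

Let $\sigma_c$ be the flow of $\psi(s)\partial_s$, where $0\le\psi\le1$, the support of
$\psi$ lies in $(s_1/2,\pi/2-s_1/2)$, and $\psi=1$ on $[s_1,\pi/2-s_1]$. Choose a smooth
function $c(t)$ with $|c'|\le\eps$ which vanishes on $[0,1]$ and near $\tau$ and equals
$\pi/2-2s_1$ on $[\ell+1,\ell+2]$. Push the field forward by the diffeomorphism
$(z,y,t)\mapsto(e^{tH}\sigma_{c(t)}z,y,t)$ of $\Pi$. The result is aperiodic and satisfies
(i)--(iii). As $H$, $Y$ and $\psi\partial_s$ commute, its $S^3$-component is
\[
(1-\chi_1-\chi_2)(H+c'\psi\,\partial_s)+\chi_1Y+\chi_2(-Y),
\]
with $\chi_1,\chi_2$ evaluated at the preimage. The second term occurs only near
$T_{s_1}$, and the third only near $T_{\pi/2-s_1}$. So this is a convex combination of
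admissible vectors.
\end{proof}

\begin{remark}\label{rem:plug}
Suppose that a smooth field without zeros is a positive multiple of $H+\partial_t$ on an
embedded copy of $\Pi$ of full dimension. To {\it insert the plug} is to replace it there
by the same multiple of the field from Lemma \ref{lem:plug}. A closed orbit of the new
field is not contained in $\Pi$. By (ii) and (iii), it agrees outside $\Pi$ with a closed
orbit of the old field that misses the trap. Thus the insertion destroys the closed
orbits meeting the trap and creates no others.
\end{remark}

\section{Main results}\label{sec:main}

We use the following non-resonance condition.

\medskip\noindent
{\bf (N)} There is a non-empty set $I\subset\{1,\dots,n\}$ such that, for every $j\in I$,
every $m\ne j$ and every integer $l\ge0$,
\[
lB_j\cap B_m\ne\emptyset\quad\Longrightarrow\quad l=1\ \text{ and }\ m\in I.
\]

Thus the oscillators of the group $I$ may be in $1:1$ resonance with each other, and
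resonances of a band with itself are not restricted. The case $l=0$ concerns equilibria.
By Lemma \ref{lem:gap} below, {\bf (N)} implies $k\le\min_m a_m$.

\subsection{Closed orbits on spheres}

\begin{theorem}\label{thm:sphere}
(a) Let $n\ge2$ and let {\bf (N)} hold. Then every spherical selector has a periodic
solution of period $2\pi/\beta$ for some $\beta\in\bigcup_{j\in I}\overline{B_j}$. This
solution is non-constant if $k<\min_m a_m$.

(b) Let $n\ge3$ and let {\bf (N)} fail. Then there is a smooth aperiodic spherical selector.
\end{theorem}

If all $J_j=\{1\}$, then {\bf (N)} holds exactly for $k\le1/3$ (see Example \ref{ex:equal}).
This gives the sharp form of Seifert's theorem.

\begin{theorem}\label{thm:seifert}
For $n\ge2$, every continuous tangent field $v$ on $S^{2n-1}$ with $|v(z)-iz|\le1/3$ has a
non-constant periodic solution with a period in $[3\pi/2,3\pi]$. For $n\ge3$ and every
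$k>1/3$, there is a smooth aperiodic field $v$ on $S^{2n-1}$ with $|v(z)-iz|\le k$.
\end{theorem}

A non-zero vector making an acute angle $\vartheta$ with $iz$ spans a ray at distance
$\sin\vartheta$ from $iz$. So the critical angle for $n\ge3$ is $\arcsin(1/3)$.

\subsection{Hopf bifurcation}
Let $E=C(\R/2\pi\Z;\C^n)$, with the sup-norm $\|\cdot\|$. A triple
$(\alpha,\beta,u)\in\R\times(0,\infty)\times E$ is a {\it periodic solution} of
\eqref{eq:sys} if $z(t)=u(\beta t)$ solves \eqref{eq:sys}.

\begin{theorem}\label{thm:hopf}
Let $n\ge2$.

(a) Let {\bf (N)} hold. Then, for every selector and every $R>0$, there is a compact
connected set of periodic solutions which meets both $\{u=0\}$ and $\{\|u\|=R\}$. On this
set $|\alpha|\le k$ and $\beta\in\bigcup_{j\in I}\overline{B_j}$. If $k<\min_m a_m$, all its
non-zero solutions are non-constant.

(b) Let {\bf (N)} fail. Then there is a selector, with right-hand side Lipschitz in $z$,
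which has no non-zero periodic solution, constant or not, for any $\alpha\in\R$.
\end{theorem}

\begin{remark}
For every selector, the origin attracts all solutions when $\alpha<-k$ and repels them when
$\alpha>k$. So part (b) describes a complete loss of stability without cycles or new
equilibria. Our class is different from that of \cite{HBKR}, where the uncertain matrix
depends on $\alpha$ only and $r=o(|z|)$ uniformly in $\alpha$. We make no necessity claim for
that class.
\end{remark}

\begin{remark}
We do not know whether Theorem \ref{thm:sphere}(b) holds for $n=2$. Its proof puts surfaces
in general position, which requires $\dim S\ge5$. On $S^3$ we prove only that the optimal
constant is at least $1/3$.
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[Equal intervals]\label{ex:equal}
Let all $J_j=[a,b]$, with common band $B$. Then $I$ must contain all indices, and {\bf (N)}
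says that $lB\cap B=\emptyset$ for $l\ne1$. This is equivalent to $2(a-k)\ge b+k$, that is, to
\[
k\le(2a-b)/3.
\]
If $b\ge2a$, then arbitrarily weak coupling, together with a suitable state dependence of the
frequencies, removes all non-zero periodic solutions.
\end{example}

\begin{example}[Linear flows]\label{ex:linear}
Let $J_j=\{\omega_j\}$ with $0<\omega_1\le\dots\le\omega_n$. Put $\omega_0=-\infty$ and
\[
\kappa=\min\Big\{\omega_1,\ \max_{1\le j\le n}\min\Big\{\frac{\omega_j-\omega_{j-1}}2,\
\frac{2\omega_j-\omega_n}3\Big\}\Big\}.
\]
Then {\bf (N)} holds if and only if $k\le\kappa$. Indeed, for $k\le\kappa$ take
$I=\{j,\dots,n\}$, where $j$ attains the maximum. Conversely, assume {\bf (N)}. By Lemma
\ref{lem:gap}, $k\le\omega_1$ and no multiple of $\min_{j\in I}\omega_j-k>0$ lies in a band.
Repeated doubling gives such a multiple $\beta$ with $\beta<\omega_n\le2\beta$. Then
$2\beta\ge\omega_n+k$, and $\omega_{j-1}+k\le\beta\le\omega_j-k$ for some $j$. Hence
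$k\le\kappa$.

By Theorem \ref{thm:sphere}, for $n\ge3$ the uniform distance from the field
$(i\omega_1z_1,\dots,i\omega_nz_n)$ to the set of aperiodic fields on $S$ equals $\kappa$.
\end{example}

\begin{example}[A wide band]
Let $n=2$ and $J_1=[1,3]$. If $J_2=\{7/4\}$ and $k=1/20$, then {\bf (N)} holds with
$I=\{1,2\}$, although $2J_1$ meets $J_1$. If $J_2=\{2\}$, then {\bf (N)} fails for every $k>0$.
\end{example}

\section{Proof of Theorems \ref{thm:hopf}(a) and \ref{thm:sphere}(a)}\label{sec:exist}

\subsection{A gap in the frequencies}

\begin{lemma}\label{lem:gap}
Assume {\bf (N)}. Then $a_j>k$ for $j\in I$, and $a_m\ge k$ for all $m$. If
$\omega_m\in J_m$ for all $m$ and $\min_{j\in I}|\beta-\omega_j|=k$, then
$|l\beta-\omega_m|\ge k$ for all $m$ and all $l\in\Z$.
\end{lemma}

\begin{proof}
If $a_j\le k$, then $lB_j$ meets every band for large $l$, so $j\notin I$. For $m\notin I$,
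condition {\bf (N)} with $l=0$ gives $0\notin B_m$. This proves the first claim.

Let the minimum be attained at $j\in I$, so that $\beta\in\overline{B_j}$ and $\beta>0$.
Suppose that $|l\beta-\omega_m|<k$. If $m=j$, then $l\ne1$, hence $\beta<2k$, and the same
inequality holds for any other $m$ with a suitable $l$. So we may assume $m\ne j$, and also
$l\ge0$. As $B_m$ is open, it meets $lB_j$. Now {\bf (N)} gives $l=1$ and $m\in I$, so the
minimum is less than $k$, a contradiction.
\end{proof}

\subsection{Deformation to a linear system}
Fix a selector and $\Omega^0={\rm diag}(\omega^0_m)\in\cJ$. For $0\le\nu<1$ put
\[
\Omega^\nu=\Omega^0+\frac{\nu|z|}{\nu|z|+1-\nu}(\Omega-\Omega^0),\qquad
f^\nu=(\alpha+i\Omega^\nu)z+\nu r.
\]
The matrix $\Omega^\nu\in\cJ$ is continuous in $(\nu,\alpha,z)$, including at $z=0$. As
$\nu\to1$, the map $f^\nu$ converges locally uniformly to the right-hand side of
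\eqref{eq:sys}. For $u\in E$, let $\bar\Omega={\rm diag}(\bar\omega_m)\in\cJ$ be the mean value
of $\Omega^\nu(\alpha,u(t))$. It depends continuously on $(\nu,\alpha,u)$ and is invariant under
time shifts.

Suppose that $u\ne0$ solves $\beta\dot u=f^\nu(\alpha,u)$. Write $u=e^{i\Phi}x$, where
$\Phi(t)$ is a real diagonal $2\pi$-periodic matrix with
$\beta\dot\Phi=\Omega^\nu(\alpha,u)-\bar\Omega$. Then
$|\beta\dot x-(\alpha+i\bar\Omega)x|\le\nu k|x|$. By Parseval's identity,
\begin{equation}\label{eq:pars}
\alpha^2+(l\beta-\bar\omega_m)^2<k^2\quad\text{for some $m$ and some } l\in\Z.
\end{equation}
Consider the open invariant set
\[
\cO^\nu=\Big\{(\alpha,\beta,u):|\alpha|<k,\ \min_{j\in I}|\beta-\bar\omega_j|<k,\ \|u\|<R\Big\}.
\]
By Lemma \ref{lem:gap}, $\beta$ is bounded away from zero on $\cO^\nu$. By the same lemma and
\eqref{eq:pars}, there is no solution with $u\ne0$ for which $|\alpha|=k$ or
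$\min_{j\in I}|\beta-\bar\omega_j|=k$.

\subsection{The degree and the branch}
Let $\fF^\nu$ be the compact field \eqref{eq:field} associated with $f^\nu$. Let $\varsigma$ be
a bounded continuous invariant function which is negative for $u=0$ and positive for $\|u\|=R$.
We have shown that $(\varsigma,\fF^\nu)$ has no zeros on $\partial\cO^\nu$ and that no zeros
cross the boundary as $\nu$ varies. So its $S^1$-degree on $\cO^\nu$ is defined and depends
neither on $\nu\in[0,1)$ nor on $\varsigma$.

For $\nu=0$ the system is linear and $\cO^0=D\times\{\|u\|<R\}$, where $D$ is a finite disjoint
union of open rectangles. The determinant in \eqref{eq:deg} equals
$\prod_m\big((i\beta-\alpha)^2+(\omega_m^0)^2\big)$. It is a polynomial in $i\beta-\alpha$, so all
its zeros count with the same sign, and it vanishes at $(0,\omega_j^0)\in D$ for $j\in I$. Hence
the degree is non-zero.

Let $K^\nu$ be the compact set of zeros of $\fF^\nu$ in $\overline{\cO^\nu}$. Suppose that no
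component of $K^\nu$ meets both $\{u=0\}$ and $\{\|u\|=R\}$. By the separation theorem for compact
spaces \cite{Kur}, $K^\nu$ is a disjoint union of two compact sets, the first missing $\{\|u\|=R\}$
and the second missing $\{u=0\}$. Both are invariant, since $S^1$ is connected. We can then choose
$\varsigma$ negative on the first set and positive on the second. This makes the degree zero, a
contradiction.

So $K^\nu$ contains a continuum joining $\{u=0\}$ to $\{\|u\|=R\}$. By the Arzel\`a--Ascoli theorem,
all these continua lie in one compact set. A Hausdorff limit along a sequence $\nu\to1$ is the set
required in Theorem \ref{thm:hopf}(a). A non-zero equilibrium satisfies
$|(\alpha+i\Omega)z|\le k|z|$, which is impossible if $k<\min_m a_m$.

Finally, a spherical selector $v$ defines the selector
\begin{equation}\label{eq:cone}
\dot z=\alpha z+|z|\,v(z/|z|),
\end{equation}
for which $\frac d{dt}|z|^2=2\alpha|z|^2$. A periodic solution with $\|u\|=1$ therefore has
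$\alpha=0$ and lies on $S$. This proves Theorem \ref{thm:sphere}(a). \hfill$\Box$

\section{Proof of Theorem \ref{thm:sphere}(b)}\label{sec:sphere}

From now on, {\bf (N)} fails. In Subsection \ref{ss:res} we allow $n\ge2$; in the rest of this
section, $n\ge3$.

\subsection{Resonances and long loops}\label{ss:res}
Draw an {\it arrow} of integer weight $q\ge0$ from $j$ to $m\ne j$ if $qB_j\cap B_m\ne\emptyset$.
In this case $q\beta\in B_m$ for some {\it positive} $\beta\in B_j$. This is clear for $q=0$. If
$q\ge1$ and a non-positive $\beta$ works, then both bands contain $0$, and any small $\beta>0$ works
too. Applying the failure of {\bf (N)} to the set of indices reachable from $j$ by arrows of weight
one, including $j$ itself, we obtain the following.

\medskip\noindent
{\bf (A)} From every index there starts a chain, possibly empty, of arrows of weight one, followed
by an arrow of weight $q\ne1$.

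\medskip
Denote the loop $\ph\mapsto e^{il\ph}e_j$ by $[j,l]$. If $m\ne j$, $l\beta\in B_j$ and
$l'\beta\in B_m$ for some $\beta>0$, then by \eqref{eq:adm} the loops
\begin{equation}\label{eq:move}
\ph\mapsto\cos s\,e^{il\ph}e_j+\sin s\,e^{il'\ph}e_m,\qquad0\le s\le\pi/2,
\end{equation}
are admissible. They join $[j,l]$ to $[m,l']$. Call two loops {\it equivalent} if they are joined by
a finite sequence of such paths.

\begin{lemma}\label{lem:equiv}
If $0<\beta<2k$ and $l\beta\in B_m$, then $[m,l]$ is equivalent to $[j,1]$ for every $j$.
\end{lemma}

\begin{proof}
For $0<\beta<2k$, let $\mathcal C(\beta)$ be the set of loops $[m,l]$ with $l\beta\in B_m$. Each band
has length at least $2k$, so $\mathcal C(\beta)$ contains a loop for every $m$. Hence all its members
are equivalent. Since the bands are open, their equivalence class is locally constant in $\beta$. So
it is the same for all $\beta\in(0,2k)$.

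An arrow of weight $q$ from $j$ to $m$ makes $[j,l]$ equivalent to $[m,ql]$ for every $l\ge1$. By
repeated use of {\bf (A)}, the loop $[j,1]$ is equivalent either to some $[m,0]$ with $0\in B_m$, or to
loops $[m,l]$ with $l$ arbitrarily large. In both cases we reach a member of some $\mathcal C(\beta)$.
\end{proof}

\subsection{Position of the plug}
Apply Lemma \ref{lem:plug} with rational $\omega_1,\omega_2$, with $s_1=s_*$ and with $p=2n-5$. Choose
$0<\beta<\min\{2k,1/\tau\}$ so that $M_1=\omega_1/\beta$ and $M_2=\omega_2/\beta$ are integers. Write
$y=(y_0,y')\in\R\times\C^{n-3}$. For small $\delta>0$, embed $\Pi$ in $S$ by
\[
(z,y,t)\mapsto\big(\varrho z,\ \delta(1+y_0)e^{i\beta t},\ \delta y'\big),
\]
where $\varrho=\varrho(y)>0$ makes the norm equal to one. Call the image $\cB$. The embedding carries
$H+\partial_t$ to $\beta X_0$, where
\[
X_0=(iM_1z_1,\ iM_2z_2,\ iz_3,\ 0,\dots,0).
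\]
As $\delta\to0$, the embedding converges in $C^1$ to the projection $\Pi\to S^3$. So we can fix
$\delta$ such that the image of the plug is admissible and $X_0$ is admissible for
$|(z_3,\dots,z_n)|\le3\delta$. Notice that $z_1z_2\ne0$ and $|z_3|\ge\delta/2$ on $\cB$.

For $1\le j\le n$ and $0\le\rho\le2\delta$, consider the following admissible orbits of $X_0$:
\[
\gamma^j_\rho(\ph)=\Big(\sqrt{1-\rho^2}\cos s_1\,e^{iM_1\ph},\
\sqrt{1-\rho^2}\sin s_1\,e^{i(M_2\ph+j)},\ \rho e^{i\ph},\ 0,\dots,0\Big).
\]
For $\rho>0$ they are embedded and pairwise disjoint. Each loop $\Gamma_j=\gamma^j_\delta$ meets the
trap at $\ph=0$. By Remark \ref{rem:plug}, it suffices to find a smooth admissible field without zeros
which is a positive multiple of $X_0$ on $\cB$ and whose only closed orbits are
$\Gamma_1,\dots,\Gamma_n$.

\subsection{Annuli joining the axes to the loops $\Gamma_j$}
Put $h(z)=\sum_m m|z_m|^2$. The critical set of $h$ on $S$ is the union of the axes.

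\begin{lemma}\label{lem:annuli}
There are smooth embeddings $c^j:[-1,2]\times\R/2\pi\Z\to S$, $1\le j\le n$, with disjoint images,
such that:

(i) each loop $c^j(\lambda,\cdot)$ is admissible and lies in a level set of $h$;

(ii) $c^j(0,\cdot)=[j,1]$, the other loops miss the axes, and $\partial_\ph c^j=ic^j$ for $\lambda$
near $0$;

(iii) $c^j(1,\cdot)=\Gamma_j$, and each loop $c^j(\lambda,\cdot)$ meeting a certain neighborhood of
$\cB$ is one of the loops $\gamma_\rho^j$, $\rho>0$.
\end{lemma}

\begin{proof}
We first construct a path of admissible loops of the form
$(\rho_1e^{il_1\ph},\dots,\rho_ne^{il_n\ph})$ with $\rho_m\in\C$ and $l_m\in\Z$. The function $h$ is
constant on every such loop. The path has four parts.
\begin{enumerate}
\item Take $e^{i\ph}(\cos\sigma\,e_j+\sin\sigma\,e_m)$ for some $m\ne j$, where $\sigma$ runs from
$-\eps$ to $\eps$ and back to $0$, and $\eps$ is small.
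\item Go from $[j,1]$ to $[1,M_1]$ by Lemma \ref{lem:equiv}.
\item Go from $[1,M_1]$ to $\gamma_0^j$ through orbits of $X_0$ in $S^3$, increasing $s$ from $0$ to $s_1$.
\item Take $\gamma^j_\rho$, $0\le\rho\le2\delta$.
\end{enumerate}
In the first three parts at most two coordinates are non-zero, so these parts miss $\cB$.

Next we remove all visits to the axes except the first. At such a visit the path arrives at some
$[m,l]$ as one small coordinate $z_a$ tends to zero, and leaves as one small coordinate $z_b$ grows from
zero. If $a\ne b$, switch on $z_b$ before switching off $z_a$. If $a=b$, do this twice, passing through a
small third coordinate; here we use $n\ge3$. The new loops can be taken $C^1$-close to $[m,l]$, so they are
admissible and miss $\cB$. A suitable parametrization, stationary at the junctions, gives smooth maps $c^j$
satisfying (i)--(iii).

Keep fixed the initial pieces $-\eps\le\sigma\le\eps/2$ and the terminal pieces $\rho\ge\delta/4$. Near these
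pieces the maps are already disjoint embeddings. The rest of the image stays away from $\cB$ and from the axes,
so $dh\ne0$ there. Two kinds of small perturbation preserve (i): moving points inside their level sets, and
moving each loop as a whole by the flow of $\nabla h/|\nabla h|^2$ for a time depending on $\lambda$. With
respect to these perturbations:
\begin{itemize}
\item a coincidence of points on two different loops has codimension $2n-1\ge5$ and involves four parameters;
\item a coincidence of two points on one loop has codimension $2n-2\ge4$ and involves three parameters;
\item a linear dependence of $\partial_\ph c^j\in\ker dh$ and $\partial_\lambda c^j$ has codimension
$2n-2\ge4$ and involves two parameters.
\end{itemize}
By the transversality theorem \cite{Hi}, an arbitrarily $C^1$-small perturbation avoids all three.
\end{proof}

\subsection{A field with first integral $h$}
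There is a smooth admissible field $X$ on $S$ such that
\[
dh(X)=0,\qquad X=\partial_\ph c^j\ \text{ on the annuli},\qquad X=X_0\ \text{ near }\cB.
\]
These conditions are convex, so by a partition of unity it suffices to meet them locally. Near $\cB$ take
$X_0$. Near the axes take $iz$. Near any other point of an annulus, extend $\partial_\ph c^j$ to a section of
the bundle $\ker dh$. Elsewhere take $i\Omega z$ with a fixed $\Omega\in\cJ$.

\subsection{Sliding the critical circles}
Consider one of the annuli. Its normal bundle is orientable, hence trivial, so we have tubular coordinates
$(\ph,\lambda,\xi)$ with $\xi\in\R^{2n-3}$. We use them over a compact interval of $(-1,2)$ containing $[0,1]$
in its interior. On the annulus $\{\xi=0\}$ we have $X=\partial_\ph$. Multiply $X$ by a positive function so that
$\dot\ph=1$ near the annulus.

We may also assume that
\begin{equation}\label{eq:straight}
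X=\partial_\ph\quad\text{for }-1\le\ph\le2.
\end{equation}
Indeed, let $\phi_t$ be the flow of $X$, and let $b(\ph)$ be a smooth $2\pi$-periodic function equal to $\ph$ on
$[-1,2]$. The map $(\ph,\lambda,\xi)\mapsto\phi_{b(\ph)}(\ph-b(\ph),\lambda,\xi)$ preserves $\ph$, fixes the annulus
pointwise and is a diffeomorphism near it. Taking it as the new coordinate map gives \eqref{eq:straight}.

Let $g_\sigma$ be the flow of a field on the $\lambda$-axis, supported inside the chosen interval, with $g_1(0)=1$.
Take a smooth function $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put
\[
\chi(\xi)=\chi_0\big(\eps\log(|\xi|/\eps)\big),\qquad
G(\ph,\lambda,\xi)=\big(\ph,\,g_{\chi(\xi)}(\lambda),\,\xi\big).
\]
The logarithmic cut-off $\chi$ equals $1$ near $\xi=0$, vanishes for $|\xi|\ge\eps$, and satisfies
$|\xi|\,|\nabla\chi|=O(\eps)$. The map $G$ extends by the identity to a diffeomorphism of $S$, and $G(F_j)=\Gamma_j$.

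Write $X=\partial_\ph+P\,\partial_\lambda+Q\cdot\partial_\xi$, where $P,Q=O(|\xi|)$. Then
\[
DG\,X=\partial_\ph+\big(P\,\partial_\lambda g+(Q\cdot\nabla\chi)\,\partial_\sigma g\big)\partial_\lambda
+Q\cdot\partial_\xi=\partial_\ph+O(\eps)\qquad\text{for }|\xi|\le\eps.
\]
As $\partial_\ph$ is admissible along the annulus, $G_*X$ is admissible for small $\eps$. By Lemma
\ref{lem:annuli}(iii), the annulus meets $\cB$ only where $0\le\ph\le\beta\tau<1$. So, for small $\eps$, the tube
$|\xi|\le\eps$ meets $\cB$ only where $-1<\ph<2$. There $G_*X=X$ by \eqref{eq:straight}.

Do this for all $n$ annuli, in disjoint tubes, and denote the resulting diffeomorphism by $G$ again. The field
$X_1=G_*X$ is admissible and is a positive multiple of $X_0$ on $\cB$. It has the first integral $h_1=h\circ G^{-1}$,
whose critical set consists of the closed orbits $\Gamma_1,\dots,\Gamma_n$.

\subsection{Completion of the proof}
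Let $\psi\ge0$ be a smooth function vanishing exactly on $\cB$. For small $\eps>0$, the field
$X_2=X_1+\eps\psi\nabla h_1$ is admissible, and $X_2h_1=\eps\psi|\nabla h_1|^2$. This quantity vanishes at any zero and
along any closed orbit of $X_2$. No orbit stays in $\cB$. So a zero or a closed orbit contains a critical point of $h_1$,
and is therefore one of the $\Gamma_j$. Thus $X_2$ has no zeros, and all its closed orbits meet the trap. Inserting the
plug in $\cB$ gives a smooth admissible aperiodic field, and a positive multiple of it is a spherical selector.
\hfill$\Box$

\section{Proof of Theorem \ref{thm:hopf}(b)}\label{sec:hopf}

For $n\ge3$, take the system \eqref{eq:cone} with $v$ from Theorem \ref{thm:sphere}(b). If $z(t)$ is a non-zero solution,
then $z/|z|$ is a solution of $v$, so $z(t)$ is not periodic.

For the rest of the section, $n=2$. We construct an aperiodic field on $S^3\times\R$, where the coordinate $w\in\R$ will
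become a multiple of $\log|z|$. Knots cannot be avoided by general position here, so we carry a thin tube along an isotopy
as $w$ varies. Choose the field $H$ of Lemma \ref{lem:plug} with $\omega_1/\omega_2$ irrational. Take $\tau$ and $s_*$ which
work for both orderings of the coordinates.

\subsection{Braids}
Around the axis $F_m$ use the coordinates $\theta=\arg z_m$ and $\zeta=z_{3-m}/|z_m|$. The dilation
$\Delta_\eta(\theta,\zeta)=(\theta,\eta\zeta)$, $\eta>0$, extends to a diffeomorphism of $S^3$ preserving $H$. Call a tangent
vector {\it thin} if $|\zeta|<\delta$ and $|\dot\zeta|<\delta\dot\theta$. Here $\delta>0$ is fixed so small that thin vectors
are admissible, for both axes. Dilations with $\eta\le1$ preserve thinness. A {\it braid of degree $N$} around $F_m$ is an
embedded loop with thin tangent vectors along which $\theta$ increases by $2\pi N$.

\begin{lemma}\label{lem:braid}
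Each axis is isotopic, through admissible embedded loops, to braids of arbitrarily large degree.
\end{lemma}

\begin{proof}
Suppose that $F_j$ is isotopic in this sense to a braid $c$ of degree $N$ around $F_m$, and $F_m$ to a braid of degree $N'$.
Extend the second isotopy to an ambient isotopy $\Psi_\lambda$. As $\eta\to0$, the braids $\Delta_\eta c$ converge in $C^1$ to an
$N$-fold cover of $F_m$. So, for small $\eta$, all the loops $\Psi_\lambda\Delta_\eta c$ are admissible, and the last one is a
braid of degree $NN'$. Thus degrees multiply.

Given an arrow of weight $q$ from $j$ to $m$, the loops \eqref{eq:move} with $l=1$, $l'=q$ and $s<\pi/2$ are embedded. If $q\ge1$,
they are braids of degree $q$ around $F_m$ for $s$ near $\pi/2$.

If $q=0$, they shrink to $e_m$. In this case $0\in B_m$, so all tangent vectors are admissible in a small ball around $e_m$. Stop
when the circle lies in this ball, and let $\Psi_\lambda$, $0\le\lambda\le1$, be an ambient isotopy bringing $F_j$ there along these
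loops. Let $c$ be a $(2,1)$-cable of the circle, $C^1$-close to its double cover. It is unknotted, hence isotopic to the circle inside
the ball. The loops $\Psi_\lambda\Psi_1^{-1}c$ are admissible and lead back to a braid of degree $2$ around $F_j$.

The lemma now follows by repeated use of {\bf (A)}.
\end{proof}

\subsection{An aperiodic field on $S^3\times\R$}

\begin{lemma}\label{lem:trans}
There is a smooth admissible aperiodic field on $S^3\times\R$ which equals $H-\partial_w$ for large $w$ and $H+\partial_w$ for large $-w$.
\end{lemma}

\begin{proof}
{\it Step I: A model.} Use the coordinates $(\theta,\zeta)$ around $F_1$. Take a smooth periodic function $g(\theta)$ with $g(0)=0$,
$g'(\pi)=0$, $|\omega_1g'|\le1$, and $\omega_1g'=-1$ near $0$. Choose a smooth function $W(\theta,w)$ on $F_1\times\R$ such that
\[
(W-\omega_1g')(w-g)\le0,\quad\text{with strict inequality for }\theta=\pi,\ w\ne g(\pi).
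\]
Require also that $W=-1$ near $(0,0)$ and for large $w$, and that $W=1$ for large $-w$. Extend $W$ to $S^3\times\R$ by multiplying $W+1$
by a bump function supported in $|\zeta|<1/2$, and put $Z=H+W\partial_w$. On $F_1\times\R$ the function $(w-g)^2$ does not increase, and
the graph $\Gamma$ of $g$ is the only closed orbit. Fix $d>0$ such that
\begin{equation}\label{eq:flat}
W=-1\quad\text{for }|\theta|\le2\omega_1d,\ |w|\le2d.
\end{equation}

{\it Step II: A moving tube.} By Lemma \ref{lem:braid}, there is an ambient isotopy $\Psi_\lambda$, $0\le\lambda\le1$, which moves $F_1$
through admissible loops to a braid of degree $N$ around some $F_m$, where
\[
\nu:=N\omega_1/\omega_m>3\tau/d.
\]
Denote the coordinates and dilations around $F_m$ by $(\theta',\zeta')$ and $\Delta'_\eta$. After reparametrizing the loops,
$\theta'\circ\Psi_1=N(\theta+b)$ near $F_1$, where the real function $b$ vanishes on $F_1$. Compose $\Psi_\lambda$ on the right with the local
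inverse of $(\theta,\zeta)\mapsto(\theta+\lambda b,\zeta)$. This gives $\theta'\circ\Psi_1=N\theta$ near $F_1$.

Put $E_\lambda=\Psi_\lambda\Delta_\rho$ on $\Theta=\{|\zeta|\le1\}$. Fix $\rho$ so small that all the fields $(E_\lambda)_*H$ are admissible
and $(E_1)_*H$ is thin. For $1\le\lambda\le2$ put $E_\lambda=\Delta'_{\eta(\lambda)}E_1$, where $\eta(\lambda)$ decreases from $1$ to a number
$\eta>0$ chosen in Step III. We take the family stationary near $\lambda=1$. Let $\nu_\lambda>0$ be smooth, with $\nu_0=1$ and $\nu_\lambda=\nu$
for $\lambda\ge1$.

For a smooth function $\lambda(w)\in[0,2]$, put $\mathcal E(z,w)=(E_{\lambda(w)}z,w)$ and
\begin{equation}\label{eq:tube}
Z_+=\chi\,\mathcal E_*Z+(1-\chi)(\nu_{\lambda(w)}H-\partial_w).
\end{equation}
Here $\chi$ is a cut-off function of $|\zeta|$, transported by $\mathcal E$, which equals $1$ for $|\zeta|\le2/3$ and is supported in $|\zeta|<1$.
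The tube $\mathcal T_+=\mathcal E(\{|\zeta|\le1/2\}\times\R)$ is invariant, and $\dot w=-1$ outside it. Once $\eta$ is fixed, $Z_+$ is admissible
if $\sup|\lambda'(w)|$ is small.

{\it Step III: A detour out of the tube.} In this step take $\lambda\equiv1$. The $S^3$-component $X$ of $Z_+$ is then independent of $w$. It
satisfies $X\theta'=\nu\omega_m$ and equals $\nu H$ for $|\zeta'|\ge\delta$. Let $\phi_t$ be its flow.

The plane $\{\theta'=0\}$ meets $E_1(\Theta)$ in $N$ disjoint discs, one of which contains $x_0=E_1(0,0)$. Join $x_0$ to the point $x_1$ with
$\zeta'=3\delta$ by an arc in this plane avoiding the other discs. Take an isotopy $\Lambda_\sigma$, $0\le\sigma\le1$, which starts at the identity,
preserves $\theta'$, moves $x_0$ to $x_1$, and is supported in a small neighborhood $K$ of the arc. We may assume that $K$ meets $E_1(\Theta)$ only where
$|\theta|<\omega_1d$. By \eqref{eq:flat},
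\[
Z_+=X-\partial_w\quad\text{on }\ \mathcal K=\{(\phi_tz,-t):z\in K,\ 0\le t\le d\}.
\]
Let $\sigma(t)\in[0,1]$ be smooth, supported in $(0,d)$, and equal to $1$ on $[d/3,2d/3]$. Define a diffeomorphism supported in $\mathcal K$ by
\[
G(z,-t)=(\phi_t\Lambda_{\sigma(t)}\phi_{-t}z,\,-t).
\]
Since $\phi_t$ permutes the level sets of $\theta'$, the difference $G_*Z_+-Z_+$ is tangent to them. It vanishes on the layer $-2d/3\le w\le-d/3$, where
$\sigma$ is constant. The closed orbit $G\mathcal E(\Gamma)$ crosses this layer along $(\phi_tx_1,-t)$, that is, over the torus $|\zeta'|=3\delta$.

For $|w|\le2d$, the field $G_*Z_+$ differs from $\nu H-\partial_w$ only on a set where $\zeta'$ is bounded. On this set $\dot\theta'=\nu\omega_m$ and
$\dot\zeta'$ is bounded. Hence $(\Delta'_\eta)_*G_*Z_+$ is admissible for $|w|\le2d$ if $\eta$ is small. Fix such an $\eta$, so small that
$s_1=\arctan(3\eta\delta)$ satisfies $s_1\le s_*$ and $\tan(s_1/2)>\eta\delta$.

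Measure $s$ from $F_m$ and put $t=-\nu(w+d/3)$. On the part $s\ge s_1/2$ of the layer, the dilated field equals $\nu(H+\partial_t)$. As $\nu d/3>\tau$, the
layer contains a copy of $\Pi$ with $p=0$, and the closed orbit meets its trap.

{\it Step IV: Gluing.} Now choose a compactly supported function $\lambda(w)$, equal to $2$ for $|w|\le2d$, for which $Z_+$ is admissible. Translate the
construction upwards so that, for $w\le2$, we have $\lambda=0$, and $\dot w=1$ over $F_1$. Construct $Z_-$ and $\mathcal T_-$ in the same way from $F_2$, with
$w$ replaced by $-w$. For $|w|\le2$, both fields have $S^3$-component $H$, with $\dot w=1$ over $F_1$ and $\dot w=-1$ over $F_2$. Use $Z_+$ for $w\ge1$, use $Z_-$
for $w\le-1$, and interpolate convexly in between. The glued field has no zeros.

The backward orbit of a point with $w>1$ outside $\mathcal T_+$ escapes to $w=+\infty$, and similarly for $\mathcal T_-$. So every closed orbit lies in
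\[
(\mathcal T_+\cap\{w\ge1\})\cup\{|w|\le1\}\cup(\mathcal T_-\cap\{w\le-1\}).
\]
Map this set to $S^3$ by $E_0E_{\lambda(w)}^{-1}$ on the first piece, by the projection on the second, and by the analogous map on the third. This map sends
solutions to solutions of $H$. As $\omega_1/\omega_2$ is irrational, it sends each closed orbit to an axis. By Step I, there are exactly two closed orbits:
$\mathcal E(\Gamma)$ and its counterpart in $\mathcal T_-$.

Conjugate the field by $\Delta'_\eta G(\Delta'_\eta)^{-1}$, translated with the rest of the construction, and by its counterpart in the lower half. By Step III, the
result is admissible, and each of its two closed orbits meets the trap of a copy of $\Pi$. Inserting the two plugs completes the proof.
\end{proof}

\subsection{Passage to $\C^2$}
Multiply the field of Lemma \ref{lem:trans} by a positive function, equal to $1$ for large $|w|$, so that it takes the form $V+W\partial_w$ with
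\[
|V(z,w)-i\Omega(z,w)z|\le k_1<k.
\]
Here $\Omega(z,w)\in\cJ$ is smooth and equals one constant matrix for large $|w|$. The map $(z,w)\mapsto x=e^{\eps w}z$ carries this field to
$f_*(x)=|x|(V+\eps Wz)$. We have $f_*(x)=Hx+\eps x$ near $0$ and $f_*(x)=Hx-\eps x$ for large $|x|$. So $f_*$ is smooth and Lipschitz on $\C^2$, and it has no
non-zero periodic solution. Put $\varrho=\alpha/(\eps-\alpha)$ and
\[
f(\alpha,x)=\begin{cases}
Hx+(\alpha-\eps)x,&\alpha\le0,\\
\varrho\,f_*(x/\varrho),&0<\alpha<\eps,\\
Hx+\alpha x,&\alpha\ge\eps.
\end{cases}
\]
This map is continuous, and the correspondingly rescaled matrix $\Omega$ is continuous for $x\ne0$. Moreover,
\[
|f(\alpha,x)-(\alpha+i\Omega)x|\le(k_1+\eps+\eps\sup|W|)\,|x|\le k|x|
\]
for small $\eps$. Thus $\dot x=f(\alpha,x)$ is a selector, and it has no non-zero periodic solution for any $\alpha$. \hfill$\Box$

\section{Appendix: $S^1$-degree}

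Let $S^1$ act on $E$ by time shifts and trivially on $(\alpha,\beta)$. For a continuous map $f$, the $2\pi$-periodic solutions of $\beta\dot u=f(\alpha,u)$ are the
zeros of the equivariant compact field
\begin{equation}\label{eq:field}
\fF(\alpha,\beta,u)=u-\Big(\frac d{dt}+M\Big)^{-1}\big(\beta^{-1}f(\alpha,u)+Mu\big),
\end{equation}
where $Mu$ is the mean value of $u$. Let $\cO$ be a bounded open invariant set on which $\beta$ is bounded away from zero. Let $\varsigma$ be a bounded continuous
invariant function such that $(\varsigma,\fF)\ne0$ on $\partial\cO$. The $S^1$-degree of $(\varsigma,\fF)$ on $\cO$ is a finite formal sum $\sum_l n_l(\Z_l)$ with integer
coefficients; see \cite{AED}. It vanishes if there are no zeros, is additive over disjoint invariant open sets containing all the zeros, and is invariant under equivariant
compact homotopies without zeros on the boundary. By the last two properties, it is also constant when the domain varies with the homotopy parameter, provided that the
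domains are the slices of an open set in which the zeros form a compact subset.

We use one computation; see \cite[Section 5]{HBKR} or \cite[Lemma 4.4]{HBR}. Let $f(\alpha,z)=A(\alpha)z$, where $A(\alpha)$ is a continuous family of invertible real matrices.
Let $D$ be a bounded open rectangle with closure in $\R\times(0,\infty)$, and suppose that $\det_\C(il\beta-A(\alpha))\ne0$ on $\partial D$ for all $l\ge1$. Then, for
$\varsigma=\|u\|-R/2$ and $\cO=D\times\{\|u\|<R\}$,
\begin{equation}\label{eq:deg}
n_1=\pm\deg\big({\det}_\C(i\beta-A(\alpha)),D\big).
\end{equation}
Here $\deg$ is the Brouwer degree, and the sign does not depend on $D$.

\begin{thebibliography}{99}

\bibitem{AED} Z. Balanov, W. Krawcewicz, H. Steinlein, {\it Applied Equivariant Degree}, AIMS, Springfield, 2006.

\bibitem{BKR} P.-A. Bliman, A. M. Krasnosel'skii, D. I. Rachinskii, Sector estimates of nonlinearities and the existence of
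self-oscillations in control systems, {\it Autom. Remote Control} {\bf 61} (2000).

\bibitem{EL} I. Ekeland, J.-M. Lasry, On the number of periodic trajectories for a Hamiltonian flow on a convex energy surface,
{\it Ann. of Math.} {\bf 112} (1980), 283--319.

\bibitem{Fu} F. B. Fuller, An index of fixed point type for periodic orbits, {\it Amer. J. Math.} {\bf 89} (1967), 133--148.

\bibitem{Hi} M. W. Hirsch, {\it Differential Topology}, Springer, New York, 1976.

\bibitem{HBKR} E. Hooton, Z. Balanov, W. Krawcewicz, D. Rachinskii, Sliding Hopf bifurcation in interval systems, arXiv:1507.08596.

\bibitem{HBR} E. Hooton, Z. Balanov, D. Rachinskii, Guaranteed estimates for the length of branches of periodic orbits for
equivariant Hopf bifurcation, arXiv:2002.03457.

\bibitem{Ke} E. Kerman, Rigid constellations of closed Reeb orbits, {\it Compos. Math.} {\bf 153} (2017), 2394--2444.

\bibitem{Ku} K. Kuperberg, A smooth counterexample to the Seifert conjecture, {\it Ann. of Math.} {\bf 140} (1994), 723--732.

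\bibitem{Kur} K. Kuratowski, {\it Topology}, Vol. II, Academic Press, New York, 1968.

\bibitem{Sch} P. A. Schweitzer, Counterexamples to the Seifert conjecture and opening closed leaves of foliations,
{\it Ann. of Math.} {\bf 100} (1974), 386--400.

\bibitem{Se} H. Seifert, Closed integral curves in 3-space and isotopic two-dimensional deformations,
{\it Proc. Amer. Math. Soc.} {\bf 1} (1950), 287--302.

\bibitem{Wi} F. W. Wilson, On the minimal sets of non-singular vector fields, {\it Ann. of Math.} {\bf 84} (1966), 529--536.

\end{thebibliography}

\end{document}
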